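# EXACT MINIMAX RISK FOR THE STRENGTHS OF VERTICES IN RANDOM GRAPH MODELS WHOSE EDGE DENSITY JUMPS AT ONE ENDPOINT

Claude

*Autonomous unpublished manuscript*

*Abstract:* In the β-model and its smooth weighted relatives, the strength of a vertex can be estimated asymptotically as well as if all other strengths were known. We show that this principle fails, and determine what replaces it, for independent edges whose density is smooth apart from a jump at one endpoint, located at the sum of two strengths. For $n$ bounded strengths with a limiting empirical distribution, the minimax mean squared error per vertex is asymptotic to $\kappa/n^2$. The constant $\kappa$ is given by a recursion on the Poisson weighted infinite tree and strictly exceeds the classical one-parameter constant. At a random vertex and under a locally uniform prior, the recursion also gives the limit law of the posterior and of every asymptotically minimax estimator. In location models with a finite third moment, the strengths may be arbitrary, the Pitman estimator attains the bound, and the cost of not knowing the other strengths is a universal factor between $1.3$ and $\pi^2/3$. For Pareto and uniform weights with multiplicative scales, maximum likelihood is inefficient.

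*Key words and phrases:* Asymptotic efficiency, increasing number of parameters, nonregular models, Pitman estimator, random assignment problem, weighted networks.

## 1. Introduction

A standard way to describe heterogeneous networks is to give vertex $i$ a strength $\alpha_i$ and let the edges $a_{ij}$ be independent, with distributions determined by $\alpha_i+\alpha_j$. For the β-model, Chatterjee, Diaconis, and Sly (2011) proved that the maximum likelihood estimator (MLE) is consistent, and Yan and Xu (2013) proved its asymptotic normality. Hillar and Wibisono (2013) and Yan, Zhao, and Qin (2015) treated maximum entropy models for weighted edges. Yan, Qin, and Wang (2016) sought one theory for a general edge distribution, and obtained it for the moment estimator based on the degrees. Related work covers covariates (Fernández-Val and Weidner (2016); Graham (2017)) and sparse networks (Feng et al. (2026)).

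For a general edge distribution, these results leave open how well the strengths can be estimated. In the exponential families just mentioned the answer is simple. The asymptotic variance of the MLE of $\alpha_i$ is the reciprocal of the $i$th diagonal entry of the Fisher information, so nothing is lost by not knowing the other $n-1$ strengths. The reason is that the information about $\alpha_i$ is spread over all its edges, and the errors at the other endpoints average out.

Now consider Pareto weights with scale $e^{\alpha_i+\alpha_j}$, or weights that are uniform on $(0,1/(\alpha_i+\alpha_j))$. Here the density jumps at an endpoint that moves with the parameters. With a fixed number of parameters, such models have a complete efficiency theory (Ibragimov and Has'minskii (1981); Hirano and Porter (2003); Chernozhukov and Hong (2004)). Smith (1994) studied linear programming estimators for them, and Jirak, Meister, and Reiß (2014) obtained adaptive rates in nonparametric regression. That theory does not cover a network. Most of the information about $\alpha_i$ lies in a few edges. The other endpoints of those edges are estimated with errors of the same order, these errors depend on a few further edges, and so on.

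We solve this coupled problem for edge densities that have one such jump and are otherwise smooth in the parameter. For bounded strengths with a limiting empirical distribution, we find the exact asymptotic minimax risk under squared error loss. Under a locally uniform prior, we also find the limit law of optimal estimators at a random vertex. That law is not normal, and the risk is always strictly larger than the classical bound with the other strengths known. The likelihood need not be concave. To our knowledge, no exact efficiency bound was previously available for nonregular models of this kind.

The limit is described on the Poisson weighted infinite tree, which Aldous (1992; 2001) introduced for the random assignment problem, and we use his method of local weak convergence. Salez and Shah (2009) showed that the scalar recursion of that problem converges up to an alternating shift. A similar shift appears in our recursion, whose values are probability distributions. Stochastic orders for log-concave messages were used by Leconte, Lelarge, and Massoulié (2012), and Shkrob (2026) proves uniqueness for a scalar matching recursion by exchanging the endpoints of an edge. Our comparison argument is in the same spirit. Barbier, Panchenko, and Sáenz (2020) proved that the coordinates of smooth, bounded, log-concave Gibbs measures decouple, without identifying a unique limit. Our posteriors have hard constraints and, after rescaling, unbounded coordinates.

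The paper is organized as follows. Section 2 defines the recursion and states the main theorem. Section 3 applies it to location models and to Pareto and uniform weights. Section 4 discusses what remains open. The proofs are collected in the Appendices.

## 2. Main Results

### 2.1. Notation and preliminaries

Let $I$ be a compact interval of positive length, and let $\Theta$ be a compact interval containing $I+I$ in its interior. For $\boldsymbol\alpha\in I^n$, $n\ge3$, the edges $a_{ij}=a_{ji}$, $i<j$, are independent with densities $f(a\mid\alpha_i+\alpha_j)$. We assume the following.

(C1) $f(a\mid\theta)=g(a,\theta)1\{a\ge\theta\}$, where $g$ and $\dot g=\partial g/\partial\theta$ are continuous on $[\min\Theta,\infty)\times\Theta$, and $\int_{\min\Theta}^\infty\sup_\theta|\dot g(a,\theta)|\,da<\infty$.

(C2) $\lambda(\theta):=g(\theta,\theta)>0$ for all $\theta\in\Theta$.

A vector $\boldsymbol\alpha'\in\mathbb R^n$ is *feasible* if $\alpha'_i+\alpha'_j\le a_{ij}$ for all $i\ne j$. Let $\boldsymbol\alpha^L$ maximize $\sum_i\alpha_i'$ over the feasible vectors. When a definite choice is needed, we take the lexicographically smallest maximizer.

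We write $\rho$ for the Prokhorov distance, and $\mu_{\boldsymbol\alpha}$ for the empirical distribution of $\alpha_1,\dots,\alpha_n$. For a law $\nu$ on $\mathbb R$, $m(\nu)$ is its mean and $y+\nu$ is its translate by $y$. A law is log-concave if it has a log-concave density.

Let $\mu$ be a probability measure on $I$. We construct a random tree $T$ with vertex types $x_v$ and edge weights $\xi_{vw}$. The root $o$ has type $x_o\sim\mu$. For a vertex of type $x$, the pairs (type, edge weight) of its children form an independent Poisson process on $I\times(0,\infty)$ with intensity $\lambda(x+x')\mu(dx')\,d\xi$. Put

$$c(x)=\int\lambda(x+x')\,\mu(dx'),\qquad c_v=c(x_v).\tag{2.1}$$

Given $c>0$, weights $\xi_k$, and laws $\nu_k$ with distribution functions $F_k$, let $\Psi_c\{(\xi_k,\nu_k)_k\}$ be the law with density proportional to

$$e^{ct}\prod_kF_k(\xi_k-t),\qquad t\in\mathbb R.\tag{2.2}$$

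Let $\nu_v^{(0)}$ be the point mass at zero, and define

$$\nu_v^{(d+1)}=\Psi_{c_v}\{(\xi_{vw},\nu^{(d)}_w):w\text{ is a child of }v\}.\tag{2.3}$$

### 2.2. Asymptotic results

The first result describes the limit of (2.3). It is proved in Appendix B.

**Proposition 1.** *Assume* (C1) *and* (C2).

(1) *The laws $\nu_v^{(d)}$ are well defined. Almost surely, they converge weakly to log-concave laws $\nu_v$ satisfying*

$$\nu_v=\Psi_{c_v}\{(\xi_{vw},\nu_w):w\text{ is a child of }v\}.\tag{2.4}$$

*With $b=b(T)=m(\nu_o)$, we have $\mathbb Eb=0$ and*

$$\kappa_d:=\mathbb E\operatorname{Var}(\nu_o^{(d)})=\mathbb E\,m(\nu_o^{(d)})^2\ \uparrow\ \kappa(\mu):=\mathbb E\operatorname{Var}(\nu_o)=\mathbb Eb^2<\infty.$$

(2) *Regard* (2.4), *with inputs independent given their types, as an equation for the distribution of $\nu_o$ given $x_o$. Up to $\mu$-null sets, it has no other solution among random log-concave laws with $\mathbb E\int|t|\,\nu_o(dt)<\infty$.*

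(3) *We have $\kappa(\mu)>\kappa_1=\int c(x)^{-2}\mu(dx)$, and $b$ is not normally distributed.*

**Remark 1.** The law $\nu_o^{(d)}$ is the limiting posterior at the root when the strengths at depth $d$ are known. In particular, $\nu_o^{(1)}$ is a reflected exponential law with variance $c_o^{-2}$. Thus $\kappa_1$ is the classical bound for one strength when all the others are known, averaged over the vertices.

The parameter sets $D_n\subset I^n$ satisfy one further condition.

(C3) $\sup_{\boldsymbol\alpha\in D_n}\rho(\mu_{\boldsymbol\alpha},\mu)\to0$, and $D_n$ contains a cube $Q_n$ whose side $w_n$ satisfies $nw_n\to\infty$.

For example, $D_n$ can be a small cube around a given vector. It can also be the much larger set of all $\boldsymbol\alpha$ with $\rho(\mu_{\boldsymbol\alpha},\mu)\le\eta_n$, where $\eta_n\to0$ slowly. The normalized risk of an estimator $\boldsymbol\delta$ is

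$$R_n(\boldsymbol\delta,\boldsymbol\alpha)=\frac1n\sum_{i=1}^n\mathbb E_{\boldsymbol\alpha}\{n(\delta_i-\alpha_i)\}^2.$$

**Theorem 1.** *Assume* (C1)–(C3).

(1) *The minimax risk satisfies*

$$\lim_{n\to\infty}\ \inf_{\boldsymbol\delta}\sup_{\boldsymbol\alpha\in D_n}R_n(\boldsymbol\delta,\boldsymbol\alpha)=\kappa(\mu).\tag{2.5}$$

(2) *Let $\boldsymbol\alpha$ be uniform on $Q_n$, and let $J$ be an independent uniform vertex. If the maximum risk of $\boldsymbol\delta$ over $D_n$ tends to $\kappa(\mu)$, then $(\alpha_J,\,n(\delta_J-\alpha_J))$ converges in distribution to $(x_o,b)$.*

(3) *Under the same prior, the marginal posterior of the $J$th strength, centered at its true value and multiplied by $n$, converges in distribution to the random law $\nu_o$.*

The proof is in Appendix C. Its main step is a rigidity property. Take any feasible vector whose errors are typically of order $1/n$ and whose scaled residuals look locally like $T$. Run (2.3) on those residuals, and use the resulting means to correct the vector. In the limit, the corrected vector does not depend on the starting vector. A comparison argument on the tree proves this up to a shift that alternates in sign along edges. The shift must then vanish, because the graph of small residuals is far from bipartite.

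Starting from a posterior draw, this property identifies the posterior. Starting from a minimum distance estimate, it gives estimators whose risks approach $\kappa(\mu)$. These estimators use $\mu$, but not the location of $D_n$.

## 3. Applications

### 3.1. Location models

Suppose that $a_{ij}=\alpha_i+\alpha_j+\varepsilon_{ij}$ with $\boldsymbol\alpha\in\mathbb R^n$, where the errors are independent with density $g_0$ on $[0,\infty)$. Taking logarithms brings multiplicative models for weights into this form. We assume that $g(a,\theta)=g_0(a-\theta)$ satisfies (C1) and (C2), after $g_0$ is extended smoothly to the left. Exponential and half-normal errors are examples.

Here $\lambda=g_0(0)$ is constant and the types play no role. Let $b_*$ and $\kappa_*$ denote $b$ and $\kappa$ when $\lambda=1$. By scaling, $\kappa(\mu)=\kappa_*/\lambda^2$. The Pitman estimator is

$$\widehat{\boldsymbol\alpha}=\frac{\int\boldsymbol\alpha'\prod_{i<j}g_0(a_{ij}-\alpha_i'-\alpha_j')\,d\boldsymbol\alpha'}{\int\prod_{i<j}g_0(a_{ij}-\alpha_i'-\alpha_j')\,d\boldsymbol\alpha'},$$

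where both integrals are over the feasible vectors. The following result is proved in Appendix D.

**Corollary 1.** *In this model, suppose that $\mathbb E\varepsilon_{12}^3<\infty$. Then*

$$\lim_{n\to\infty}n^2\inf_{\delta_1}\sup_{\boldsymbol\alpha\in\mathbb R^n}\mathbb E_{\boldsymbol\alpha}(\delta_1-\alpha_1)^2=\lim_{n\to\infty}\inf_{\boldsymbol\delta}\sup_{\boldsymbol\alpha\in\mathbb R^n}R_n(\boldsymbol\delta,\boldsymbol\alpha)=\frac{\kappa_*}{\lambda^2},$$

*and $\widehat{\boldsymbol\alpha}$ attains both limits. For any fixed $k$ and any sequence of true parameters, the first $k$ elements of $n\lambda(\widehat{\boldsymbol\alpha}-\boldsymbol\alpha)$ converge in distribution to independent copies of $b_*$. Moreover,*

$$1.3<\kappa_*\le\frac{\pi^2}{3}.$$

With the other strengths known, the constant would be $1/\lambda^2$. The loss factor $\kappa_*$ is therefore the same for every error density in this class.

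### 3.2. Pareto and uniform weights with multiplicative scales

Let the weights be Pareto with known index $\lambda$ and scale $e^{\alpha_i+\alpha_j}$, and let $a_{ij}$ be their logarithms. This is the model of Section 3.1 with exponential errors of rate $\lambda$. Negative logarithms of weights that are uniform on $(0,e^{-\alpha_i-\alpha_j})$ give the same model with $\lambda=1$.

The moment equations based on the sums $\sum_ja_{ij}$ give the least squares estimator. Its coordinates have variance $(2n-3)/\{2\lambda^2(n-1)(n-2)\}$, so its normalized risk diverges.

The likelihood is proportional to $\exp\{\lambda(n-1)\sum_i\alpha'_i\}$ on the feasible set, so the MLEs are the maximizers $\boldsymbol\alpha^L$. Put $z_i=n\lambda(\alpha_i^L-\alpha_i)$. The vector with elements $\alpha_i+\frac12\min_j\varepsilon_{ij}$ is feasible, which gives $n^{-1}\sum_i\mathbb Ez_i\ge1/2$. Hence

$$\frac1n\sum_i\mathbb Ez_i^2\ge\frac1n\sum_i\mathbb E\Big(z_i-\frac12\Big)^2+\frac14.$$

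Applying Corollary 1 to the estimator $\alpha_i^L-1/(2n\lambda)$ gives the next result.

**Corollary 2.** *In these models, every version of the MLE satisfies*

$$\liminf_{n\to\infty}\ \sup_{\boldsymbol\alpha\in\mathbb R^n}R_n(\boldsymbol\alpha^L,\boldsymbol\alpha)\ge\frac{\kappa_*+1/4}{\lambda^2}.$$

### 3.3. Uniform weights with additive rates

In the continuous maximum entropy model, a weight is a standard exponential variable divided by $\alpha_i+\alpha_j$. Replace the exponential variable by a uniform variable on $(0,1)$, and take $I,\Theta\subset(0,\infty)$. The reciprocal $a_{ij}$ of the weight has density $\theta a^{-2}1\{a\ge\theta\}$, where $\theta=\alpha_i+\alpha_j$. This is not a location family and it has no mean, but (C1) and (C2) hold with $\lambda(\theta)=1/\theta$.

**Corollary 3.** *Under* (C3), *the conclusions of Theorem* 1 *hold in this model, and*

$$\kappa(\mu)>\int\Big\{\int\frac{\mu(dx')}{x+x'}\Big\}^{-2}\mu(dx).$$

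## 4. Discussion

We have determined the first-order minimax risk for the strengths of vertices when the edge density jumps at one moving endpoint. Recursion (2.4) takes the place that the diagonal of the Fisher information has in regular models.

Our proof does not cover two moving endpoints, or densities that vanish at the endpoint, such as shifted Weibull densities with shape between one and two. In those cases the analogues of the sums in (B.3) have terms of both signs or need centering.

We have no closed form for $\kappa_*$, although (2.3) gives lower bounds that converge to it. Outside location models, the estimator used for the upper bound is not designed for fast computation. The exact limit law of the MLE also remains open.

## Appendix A: Local Limits

Let $\lambda_-$ and $\lambda_+$ be the minimum and maximum of $\lambda$, and put $\xi_{ij}=n(a_{ij}-\alpha_i-\alpha_j)$. By (C1) and (C2), there is a $y_0>0$ such that

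$$\mathbb P(\xi_{ij}\le y)\ge\frac{\lambda_-y}{2n},\qquad0\le y\le ny_0.\tag{A.1}$$

The first lemma uses an expansion argument familiar from the assignment problem (Talagrand (1995); Frieze and Sorkin (2007)).

**Lemma A.1.** *Let $\mathbf e=n(\boldsymbol\alpha^L-\boldsymbol\alpha)$. Then $\max_i|e_i|\le\max_{i,j}\xi_{ij}$. There is a constant $C_0$ such that $n^{-1}\sum_ie_i^4\le C_0$ with probability $1-O(n^{-12})$, uniformly in $\boldsymbol\alpha\in I^n$.*

**Proof.** By linear programming duality, the minimum of $\sum_i\xi_{i\sigma(i)}$ over permutations without fixed points equals the maximum of $\sum_i(y_i+y_i')$ subject to $y_i+y_j'\le\xi_{ij}$, $i\neq j$. Replacing both vectors by their average shows that this maximum is $2\sum_ie_i$. An optimal $\sigma$ therefore satisfies

$$e_i+e_{\sigma(i)}=\xi_{i\sigma(i)}\ge0\quad\text{for all }i.\tag{A.2}$$

Let $e_i$ be the largest element, and choose $j$ with $j\ne i$ and $\sigma(j)\ne i$. Then $0\le e_j+e_{\sigma(j)}\le2(\max\xi-e_i)$. Together with (A.2), this proves the first assertion.

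Put $L_k=C\log(en/k)$, and consider two properties:

- every set of $k\le n/8$ vertices is joined to at least $2k$ outside vertices by edges with $\xi_{ij}\le L_k$;
- every set of more than $n/8$ vertices contains an edge with $\xi_{ij}\le C$.

By (A.1) and the union bound, for large $n$ one of them fails with probability at most

$$\sum_{k\le n/8}(en/k)^{3k-\lambda_-Ck/4}+2^ne^{-\lambda_-Cn/400}.$$

This is $O(n^{-12})$ if $C$ is large.

Suppose both properties hold, and let $e_{(k)}$ be the $k$th largest element. For $k>n/8$, feasibility gives $e_{(k)}\le C/2$. For $k\le n/8$, at least $2k$ vertices $j$ have $e_j\le L_k-e_{(k)}$, so (A.2) gives $e_{(2k)}\ge e_{(k)}-L_k$. Iterating, we get $e_{(k)}\le C'\log^2(en/k)$. By (A.2), the same bound holds for $-\mathbf e$. Finally, $n^{-1}\sum_k\log^8(en/k)$ is bounded. ∎

For a vector $\boldsymbol\alpha'$, put

$$\mathbf u=n(\boldsymbol\alpha'-\boldsymbol\alpha),\qquad s_{ij}=n(a_{ij}-\alpha_i'-\alpha_j')=\xi_{ij}-u_i-u_j.$$

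Unfold the complete graph from vertex $i$ into a tree. The children of each vertex are its neighbors other than its parent, listed by increasing $s$-weight. The vertices of this tree are indexed by finite words of positive integers. Let $N_i(\boldsymbol\alpha')$ record, for each word, the type $\alpha_j'$ and the weight of the edge to the parent, with zeros for unused words. We give these arrays the product topology, and encode $T$ in the same way.

On bounded sets, $\xi_{ij}$ has density $\{\lambda(\alpha_i+\alpha_j)+o(1)\}/n$. The standard Poisson approximation (Aldous (1992); Aldous and Steele (2004)) therefore applies when $\mu_{\boldsymbol\alpha}\to\mu$. With probability approaching one, bounded explorations from finitely many random roots visit no vertex twice, and they converge to independent copies of $T$. Using two roots, we get

$$\Delta(\boldsymbol\alpha)\to0\text{ in probability},\tag{A.3}$$

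where $\Delta(\boldsymbol\alpha')$ is the Prokhorov distance between the empirical distribution of $N_1(\boldsymbol\alpha'),\dots,N_n(\boldsymbol\alpha')$ and the law of $T$.

Call a sequence of random pairs $(\boldsymbol\alpha,\boldsymbol\alpha')$ *admissible* if:

- $\boldsymbol\alpha\in D_n$ is the true parameter;
- $\boldsymbol\alpha'$ is feasible with probability approaching one;
- for an independent uniform vertex $J$, $u_J$ is tight and $N_J(\boldsymbol\alpha')\to T$ in distribution.

**Lemma A.2.** *Let the pair be admissible, and let $Z_n$ be tight in a Polish space. Along a further subsequence of any subsequence, the triple consisting of $Z_n$, the array $N_J(\boldsymbol\alpha)$ with vertex marks $u_j$, and $N_J(\boldsymbol\alpha')$ converges in distribution to some $(Z,(T,u),T^u)$. Here $T^u$ is the tree $T$ with weights $s_{vw}=\xi_{vw}-u_v-u_w$, and it has the same law as $T$. For every nonnegative measurable function $\varphi$ of the marked tree $(T,u)$ and an ordered edge,*

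$$\mathbb E\sum_{w\sim o}\varphi(o,w)=\mathbb E\sum_{w\sim o}\varphi(w,o).\tag{A.4}$$

**Proof.** Let $V(i;d,L)$ be the ball of vertices reached from $i$ by at most $d$ edges of weight at most $L$. For both the $\xi$-weights and the $s$-weights, $|V(J;d,L)|$ is tight. If $j\in V(i;d,L)$, then $i\in V(j;d,L)\subset V(i;2d,L)$. Counting pairs $(i,j)$ gives, for any events $E_1,\dots,E_n$ and any $M$,

$$\mathbb P\{E_j\text{ occurs for some }j\in V(J;d,L)\}\le\mathbb P\{|V(J;2d,L)|>M\}+M\,\mathbb P(E_J).\tag{A.5}$$

With $E_j=\{|u_j|>K\}$, this shows that the marks on both kinds of balls are tight. Hence the triple is tight.

If the marks on the $s$-ball $V(J;d,L)$ are bounded by $K$, its edges have $\xi$-weights at most $L+2K$. Thus, for large $L'$ and with probability close to one uniformly in large $n$, the $s$-ball can be computed inside the $\xi$-ball $V(J;d,L')$. For all but countably many $L$, this computation is almost surely continuous at the limit. Letting $n\to\infty$ and then $L'\to\infty$ identifies the third limit as $T^u$.

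Identity (A.4) holds in a finite graph with a uniform root and is preserved under local weak limits (Aldous and Steele (2004); Aldous and Lyons (2007)). It is first applied to edges of bounded weight and then extended by monotone convergence. ∎

Identity (A.4) is the mass transport principle. It implies that a property holding almost surely at the root holds almost surely at every vertex.

**Lemma A.3.** *In a limit from Lemma* A.2, *let $\gamma_v$ be a measurable function of $(T,u)$ rooted at $v$. If $\gamma_v+\gamma_w=0$ on every edge almost surely, then $\gamma_o=0$ almost surely.*

**Proof.** Suppose that $p=\mathbb P(\gamma_o\ne0)>0$, and put $L=400/(\lambda_-p)$. For $\chi\in\{-1,0,1\}^n$, call a pair $\{i,j\}$ *bad* if $\xi_{ij}\le L$ and $\chi_i+\chi_j\ne0$.

Suppose $\chi$ has at least $pn/4$ nonzero elements. Since $\sum_{i<j}(\chi_i+\chi_j)^2\ge(n-2)\sum_i\chi_i^2$, at least $pn^2/20$ pairs have $\chi_i+\chi_j\ne0$ when $n$ is large. By (A.1), the expected number of bad pairs given $\boldsymbol\alpha$ is at least $10n$. By Chernoff's bound, with probability at least $1-3^ne^{-10n/8}\to1$, every such $\chi$ has at least $5n$ bad pairs.

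Now choose an almost surely continuous $\{-1,0,1\}$-valued function $\chi$ of the rooted marked tree with $\mathbb P(\chi_o\ne\operatorname{sgn}\gamma_o)\le\eta<p/2$. Evaluate it at each vertex of the finite graph. The limiting expected fraction of nonzero values is at least $p/2$, so the fraction is at least $p/4$ with probability at least $p/4-o(1)$. The expected number of bad pairs containing $J$ is therefore at least $5p/2-o(1)$.

The number of edges at $J$ with weight at most $L$ is uniformly integrable. So the last expectation converges to

$$\mathbb E\sum_{w\sim o}1\{\xi_{ow}\le L,\ \chi_o+\chi_w\ne0\}\le2\,\mathbb E\Big[1\{\chi_o\ne\operatorname{sgn}\gamma_o\}\sum_{w\sim o}1\{\xi_{ow}\le L\}\Big],$$

where we used (A.4). The right side tends to zero with $\eta$, a contradiction. ∎

The *posterior pair* consists of $\boldsymbol\alpha$ uniform on $Q_n$ and a posterior draw $\boldsymbol\alpha'$ that is independent of $\boldsymbol\alpha$ given the data $A=(a_{ij})$. Then $(\boldsymbol\alpha,A)$ and $(\boldsymbol\alpha',A)$ have the same law, a fact known in statistical physics as the Nishimori identity. Applying Lemma A.1 to both vectors, and using $|u_j|\le n|I|$, gives $\sup_n\mathbb Eu_J^4<\infty$. By (A.3), the pair is admissible.

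**Lemma A.4.** *Take a limit of the posterior pair in which $Z_n$ is a function of $(A,\boldsymbol\alpha,J)$. For a finite set $B$ of words, the conditional density of $(u_v)_{v\in B}$, given $Z$, $T$, and $(u_v)_{v\notin B}$, is proportional to*

$$\exp\Big(\sum_{v\in B}c_vu_v\Big)1_\Omega(u),\qquad\Omega=\{u:u_v+u_w\le\xi_{vw}\text{ on every edge}\}.$$

**Proof.** Put $\theta_{ij}=\alpha_i'+\alpha_j'$ and, for real $t$,

$$\psi_{ij}=\frac{\dot g(a_{ij},\theta_{ij})}{g(a_{ij},\theta_{ij})},\qquad r_{ij}(t)=\frac{g(a_{ij},\theta_{ij}+t/n)}{g(a_{ij},\theta_{ij})}-1.$$

Given $\boldsymbol\alpha'$, the edges follow the model at $\boldsymbol\alpha'$. By (C1), $\mathbb E|r_{ij}(t)-t\psi_{ij}/n|=o(1/n)$ uniformly. Differentiating $\int_\theta^\infty g(a,\theta)\,da=1$ shows that $\psi_{ij}$ has conditional mean $\lambda(\theta_{ij})$. The $\psi_{ij}$ are also uniformly integrable. Indeed, $\dot g$ vanishes wherever $g$ does on $\{a>\theta\}$, so dominated convergence and compactness give $\sup_{\theta\in I+I}\int_\theta^\infty|\dot g|1\{|\dot g|>Kg\}\,da\to0$ as $K\to\infty$.

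The weak law of large numbers now gives, for $i=J$,

$$\sum_jr_{ij}(t)=tc(\alpha_i')+o_p(1),\qquad\max_j|r_{ij}(t)|=o_p(1),\qquad\sum_j|r_{ij}(t)|=O_p(1).$$

By (A.5), the same holds at the vertices $i(v)$, $v\in B$, of $N_J(\boldsymbol\alpha)$. These vertices are determined by $(A,\boldsymbol\alpha,J)$ and are distinct with probability approaching one.

Fix $y\in\mathbb R^B$, extended by zero. Let $\Lambda_n(y)$ be the factor by which the posterior density changes when $y_v/n$ is added to $\alpha'_{i(v)}$ for each $v\in B$. It is the product of the terms $1+r_{ij}$ over the affected pairs, the indicator of remaining in $Q_n$, and the indicator of feasibility. The first indicator tends to one because $nw_n\to\infty$. The second involves only $s$-weights below $2\max_v|y_v|$. It converges by Lemma A.2, since the weights of $T^u$ have no atoms. Thus, jointly with the other variables,

$$\Lambda_n(y)\to\exp\Big(\sum_{v\in B}c_vy_v\Big)1_\Omega(u+y).$$

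Let $H\ge0$ be bounded and continuous, depending on $Z$ and finitely many coordinates. A change of variables in the posterior shows that weighting by $\Lambda_n(y)$ and shifting by $y$ cannot increase the expectation of $H$. Fatou's lemma gives

$$\mathbb E\Big[H(Z,T,u+y)\,e^{\sum_Bc_vy_v}1_\Omega(u+y)\Big]\le\mathbb EH(Z,T,u).\tag{A.6}$$

This inequality between measures extends to all measurable $H\ge0$.

Let $P$ be the conditional law in the lemma, and put $\tilde P(du)=e^{-\sum_Bc_vu_v}P(du)$. The weights of $T^u$ at each vertex are positive and have no finite accumulation point. Hence $P$ is carried by the interior of the relevant section of $\Omega$. Disintegrate (A.6) for all rational $y$. Using both $y$ and $-y$, we see that $\tilde P$ gives equal mass to any two rational cubes of the same size in that interior. It is therefore a multiple of Lebesgue measure there. ∎

## Appendix B: Proof of Proposition 1

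A *solution* on $T$ is a family of log-concave laws $\nu_{vw}$, indexed by ordered edges and with distribution functions $F_{vw}$, such that $\prod_{z\sim v}F_{zv}(\xi_{zv}-t)>0$ for all $v$ and $t$, and

$$\nu_{vw}=\Psi_{c_v}\{(\xi_{zv},\nu_{zv}):z\sim v,\ z\ne w\}.$$

If $\gamma_v+\gamma_w=0$ on every edge, then $(\gamma_v+\nu_{vw})$ is again a solution. The next lemma shows that this is the only freedom.

**Lemma B.1.** *Suppose that $T$, marked with two solutions $\nu$ and $\nu'$, satisfies* (A.4). *Then, almost surely, there are numbers $\gamma_v$ such that $\gamma_v+\gamma_w=0$ and $\nu_{vw}=\gamma_v+\nu'_{vw}$ on every ordered edge.*

**Proof.** *Step 1: reformulation.* The density $p_{vw}$ of $\nu_{vw}$ is positive. Put $h_{vw}=p_{vw}/F_{vw}$ and $\ell_{vw}=(\log p_{vw})'$. Then

$$\ell_{vw}(t)=c_v-\sum_{z\sim v,\,z\ne w}h_{zv}(\xi_{zv}-t),\qquad\frac1{h_{vw}(t)}=\int_0^\infty\exp\Big(-\int_{t-r}^t\ell_{vw}\Big)dr.\tag{B.1}$$

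Each $h$ is continuous, positive, and nonincreasing, and $F(t)=\exp(-\int_t^\infty h)$. The series converges locally uniformly because $h(r)\le-\log F(r-1)$. It follows that $\ell_{vw}<c_v$ and $\ell_{vw}(-\infty)=c_v$. The second formula then shows that $h_{vw}$ is strictly decreasing, with $h_{vw}(-\infty)=c_v$. Increasing the inputs in (B.1) decreases both $\ell_{vw}$ and $h_{vw}$.

From now on, primes on $h$ and $\ell$ refer to $\nu'$. Put $\underline h=\min(h,h')$ and $\overline h=\max(h,h')$. Let $(\ell^+,h^+)$ be the output of (B.1) with inputs $\underline h$, and let $(\ell^-,h^-)$ be the output with inputs $\overline h$. The series still converge. Every vertex has infinitely many neighbors, so $\ell^\pm$ decrease strictly from $c_v$ to $-\infty$. Thus $h^\pm$ correspond to positive, strictly log-concave densities. By monotonicity,

$$\ell^+\ge\max(\ell,\ell'),\qquad h^+\ge\overline h,\qquad h^-\le\underline h.$$

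*Step 2: the last two inequalities are equalities.* Let $X_1,X_2$ be independent with distribution functions $F_j(t)=\exp(-\int_t^\infty h_j)$, and put

$$\Phi(h_1,h_2;r)=\frac{d}{dr}\log\mathbb P(X_1+X_2\le r).$$

This is nonnegative and symmetric in $h_1$ and $h_2$. If $X_1$ has a positive density $p_1$ whose logarithmic derivative $\ell_1$ is strictly decreasing, then

$$\Phi(h_1,h_2;r)=\frac{\int\ell_1(r-y)\,p_1(r-y)F_2(y)\,dy}{\int p_1(r-y)F_2(y)\,dy}.\tag{B.2}$$

Increasing $h_2$ multiplies $F_2$ by a nondecreasing function, while $y\mapsto\ell_1(r-y)$ is strictly increasing. By Chebyshev's covariance inequality, $\Phi$ strictly increases unless $h_2$ is unchanged.

Let $p$ be the density with logarithmic derivative $c_o-\sum_{w\sim o}\underline h_{wo}(\xi_{ow}-t)$. Its derivative integrates to zero, and

$$\int p(t)\,\underline h_{wo}(\xi_{ow}-t)\,dt=\Phi(h^+_{ow},\underline h_{wo};\xi_{ow}).$$

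The same calculation applies to $\overline h$. Therefore

$$\begin{aligned}c_o&=\sum_{w\sim o}\Phi(h^+_{ow},\underline h_{wo};\xi_{ow})\ \ge\ \sum_{w\sim o}\Phi(h^+_{ow},h^-_{wo};\xi_{ow}),\\c_o&=\sum_{w\sim o}\Phi(h^-_{ow},\overline h_{wo};\xi_{ow})\ \le\ \sum_{w\sim o}\Phi(h^-_{ow},h^+_{wo};\xi_{ow}).\end{aligned}\tag{B.3}$$

By (A.4) and the symmetry of $\Phi$, the two sums on the right have the same expectation. Since $c_o$ is bounded, both inequalities are almost surely equalities. Strict monotonicity gives $h^+=\overline h$ and $h^-=\underline h$ on the edges into the root, and hence on all ordered edges.

*Step 3: the solutions are ordered.* Fix an ordered edge $vw$. For each $t$, $h^+_{vw}(t)$ equals $h_{vw}(t)$ or $h'_{vw}(t)$. By (B.1), $\ell_{vw}^+$ then equals $\ell_{vw}$ or $\ell'_{vw}$, respectively, on all of $(-\infty,t]$. Letting $t\to\infty$, one of these identities holds on $\mathbb R$. Hence either $h_{zv}\le h'_{zv}$ for all $z\ne w$, or $h_{zv}\ge h'_{zv}$ for all $z\ne w$.

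Among three choices of $w$, two give the same direction. So each vertex $v$ is *low*, meaning that $h_{zv}\le h'_{zv}$ for all $z\sim v$, or *high*, meaning the reverse. It may be both.

Suppose two adjacent vertices $v$ and $w$ are low. Then $h_{wv}\le h'_{wv}$, whereas (B.1) at $w$ gives the opposite inequality. Thus $h_{wv}=h'_{wv}$, and similarly $h_{vw}=h'_{vw}$. The first equality forces all the other inputs at $w$ to agree, so $w$ is also high. Hence all neighbors of a low vertex are high and, by symmetry, all neighbors of a high vertex are low.

Put $\sigma_v=(-1)^{|v|}$, where $|v|$ is the depth of $v$. Let $q_{vw}$ and $q'_{vw}$ be the quantile functions of the two solutions. Since $h\ge h'$ implies $q\ge q'$, the numbers

$$\sigma_v\{q_{vw}(r)-q'_{vw}(r)\},\qquad v\sim w,\quad0<r<1,\tag{B.4}$$

are either all nonnegative or all nonpositive.

*Step 4: shifts.* Fix a rational $\gamma$ and an independent uniform sign $\tau$. The solutions $(\nu_{vw})$ and $(\tau\sigma_v\gamma+\nu'_{vw})$ again satisfy (A.4), so Step 3 applies to them. Almost surely, for each rational number, the numbers (B.4) therefore all lie on one side of it. Hence they are all equal, which proves the lemma. ∎

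**Proof of Proposition 1(1).** Choose any sets $D_n$ satisfying (C3), and take a limit as in Lemma A.4. A tilde denotes a quantity computed on $T^u$. Let $B=B_{d,K}$ be the set of words of length less than $d$ with all letters at most $K$. Put

$$\mathcal G_{d,K}=\sigma\{Z,T,(u_v)_{v\notin B}\},\qquad\mathcal G_d=\bigcap_K\mathcal G_{d,K},\qquad\mathcal G=\bigcap_d\mathcal G_d.$$

We prove by induction on $d$ that $\nu_o^{(d)}$ is well defined and that

$$\operatorname{Law}(u_o\mid\mathcal G_d)=u_o+\tilde\nu_o^{(d)}.\tag{B.5}$$

The case $d=0$ is trivial. Note that (B.5) implies

$$\kappa_d=\mathbb E\operatorname{Var}(u_o\mid\mathcal G_d)=\mathbb E\,m(\nu_o^{(d)})^2,\qquad\mathbb E\int t^2\,\nu_o^{(d)}(dt)=2\kappa_d\le2\mathbb Eu_o^2.\tag{B.6}$$

Suppose the claim holds up to $d-1$. By the Poisson structure, for $L\ge0$,

$$\mathbb E\sum_{w\sim o:\ \xi_{ow}>L}\{1-F_w^{(d-1)}(\xi_{ow}-t)\}\le\lambda_+\,\mathbb E\int(r+t-L)_+\,\nu_o^{(d-1)}(dr)<\infty.\tag{B.7}$$

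For $d=1$, the product in (2.2) is $1\{t\le\min_w\xi_{ow}\}$. For $d\ge2$, every factor is positive, so the product is positive by (B.7). Each factor is $O(e^{-\lambda_-t})$ as $t\to\infty$, and there are infinitely many factors, so (2.2) is integrable. Thus $\nu_o^{(d)}$ is well defined. It is log-concave because its inputs have log-concave distribution functions.

We use the following continuity property of $\Psi$. Suppose the inputs converge weakly, one by one, to inputs with continuous positive distribution functions for which (2.2) is positive and integrable. Suppose also that, for each $t$, the tail products $\prod_{k>M}F_k(\xi_k-t)/F_k(\xi_k)$ tend to one as $M\to\infty$, uniformly along the sequence. Then the functions (2.2), normalized to equal one at zero, converge pointwise. Log-concave functions that converge pointwise to a positive integrable function converge in $L^1$. Hence the outputs converge. Passing to subsequences gives the same statement in probability.

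By Lemma A.4 and integration from the leaves of $B$,

$$\operatorname{Law}(u_o\mid\mathcal G_{d,K})=u_o+\tilde\nu_o^B.$$

Here $\tilde\nu_v^B$ is the point mass at zero for $v\notin B$. For $v\in B$, it is obtained from the children $vk$ of $v$ by applying $\Psi_{c_v}$ with the weights $s$. Given $\mathcal G_{d,K}$ and $u_v$, the subtrees below $v\in B$ are independent. So, for $t>0$,

$$\prod_{k>M}\frac{\tilde F^B_{vk}(s_{v,vk}-t)}{\tilde F^B_{vk}(s_{v,vk})}=\mathbb P\big(s_{v,vk}\ge t\text{ for all }k>M\ \big|\ \mathcal G_{d,K},u_v\big).\tag{B.8}$$

The expectation of (B.8) does not depend on $K$. It tends to one as $M\to\infty$, because $s_{v,vk}\to\infty$. The logarithm of the left side is concave and nonincreasing in $t$ and vanishes at zero. Hence the tail products are also uniformly close to one, in probability, for negative $t$.

At depth $d-1$, we have $\tilde\nu_v^B=\tilde\nu_v^{(1)}$ once $v\in B$. Applying the continuity property from this depth up to the root gives $\tilde\nu_o^B\to\tilde\nu_o^{(d)}$ in probability as $K\to\infty$. Reverse martingale convergence now proves (B.5).

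The $\sigma$-fields $\mathcal G_d$ decrease. A second application of reverse martingale convergence shows that $\tilde\nu_o^{(d)}$ converges weakly, almost surely, to a law $\tilde\nu_o$ with

$$\operatorname{Law}(u_o\mid\mathcal G)=u_o+\tilde\nu_o.\tag{B.9}$$

Since $T^u$ has the law of $T$, the limit $\nu_o$ exists. Every $\nu_v$ exists as well, because each subtree is a copy of $T$ given its root type. The assertions about $\mathbb Eb$, $\kappa_d$, and $\kappa(\mu)$ follow from (B.6), (B.9), and $L^2$ convergence of the conditional means.

For $d\ge1$, the density of $\nu_v^{(d)}$ is at most $c_vF_v^{(d)}$. Hence $\nu_v$ has a log-concave density and a positive distribution function. By (B.6), the bound (B.7) holds in the limit too, and it tends to zero as $L\to\infty$, uniformly in $d$. The continuity property gives (2.4). ∎

For an ordered edge $vw$, delete that edge, root the component of $v$ at $v$, and let $\nu_{vw}$ be the limit of (2.3) on this component. We have just proved existence, positivity of the products, and the recursion for the edges into the root. By (A.4), they hold everywhere. We call this the *canonical solution*. It does not depend on the choice of root.

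**Proof of Proposition 1(2).** Given another distributional fixed point, Kolmogorov's theorem provides laws $\nu'_v$ on $T$ that satisfy (2.4). The marked subtrees of the children are independent given their types. These laws define $\nu'_{vw}$ on the edges directed towards the root. Define the remaining laws successively by the recursion. The products are positive by the bound (B.7), so we obtain a solution.

By Mecke's formula, the left side of (A.4) is an integral with respect to $\lambda(x+x')\mu(dx)\mu(dx')\,d\xi$. The integrand is the expectation of $\varphi$ on two independent marked trees, with root types $x$ and $x'$, joined by an edge of weight $\xi$. This description is symmetric. Thus (A.4) holds jointly for $\nu'$ and the canonical solution, and Lemma B.1 applies.

For $w\ne o$, the shift $\gamma_w$ is determined by the marked subtree of $w$. Two siblings have equal shifts, which are independent given their types. So $\gamma_w=\gamma(x_w)$ for a nonrandom function $\gamma$. Then $\gamma(x)+\gamma(x')=0$ for $\mu\otimes\mu$-almost all $(x,x')$, which forces $\gamma=0$. ∎

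**Proof of Proposition 1(3).** The function $G(t)=\prod_{w\sim o}F_w(\xi_{ow}-t)$ decreases continuously from one to zero, and

$$e^{c_ot}G(t)=\int_t^\infty e^{-c_o(r-t)}e^{c_or}\{-dG(r)\}.$$

So $\nu_o$ is the law of $M-E/c_o$, where $E$ is standard exponential and $M$ is independent of $E$, with a law proportional to $e^{c_or}\{-dG(r)\}$. That law has no atoms. Hence $\operatorname{Var}(\nu_o)>c_o^{-2}$.

Given $x_o$, all weights at the root exceed $L$ with probability $e^{-c_oL}$. Conditioning on this event translates the distribution of $\nu_o$ by $L$. Thus $\mathbb P(b\ge L)\ge e^{-\lambda_+L}\,\mathbb P(b\ge0)$ for all $L>0$. Since $\mathbb Eb=0$, the last probability is positive, and a normal law is excluded. ∎

## Appendix C: Proof of Theorem 1

**Proposition C.1.** *In every limit of an admissible pair, $\nu_o(T)=u_o+\nu_o(T^u)$ almost surely.*

**Proof.** Let $\nu$ and $\tilde\nu$ be the canonical solutions on $T$ and $T^u$. Since $s_{vw}=\xi_{vw}-u_v-u_w$, substitution in (2.2) shows that $\nu'_{vw}=u_v+\tilde\nu_{vw}$ is a solution on $T$. Both $\nu$ and $\nu'$ are functions of $(T,u)$ that do not depend on the root, so (A.4) holds for them.

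Lemma B.1 gives alternating shifts $\gamma_v$, and each is a measurable function of $(T,u)$ rooted at $v$. They vanish by Lemma A.3. Applying $\Psi_{c_o}$ to all the inputs at the root completes the proof. ∎

Take the posterior pair. By (B.9) and Proposition C.1,

$$\operatorname{Law}(u_o\mid\mathcal G)=\nu_o(T),\tag{C.1}$$

for every tight choice of $Z_n$ that is a function of $(A,\boldsymbol\alpha,J)$.

*The lower bound in (1), and part (2).* By convexity, it suffices to consider nonrandomized estimators for the lower bound. For part (2), any independent randomization can be included in the data. Take $Z_n=n(\delta_J-\alpha_J)$. The Bayes risk of $\boldsymbol\delta$ is

$$r_n=\mathbb EZ_n^2=\mathbb E\{n(\delta_J-\alpha_J')\}^2=\mathbb E(Z_n-u_J)^2.$$

Along a subsequence on which $r_n$ is bounded, $Z_n$ is tight. Pass to a further subsequence as in Lemma A.2. Since $Z$ is $\mathcal G$-measurable, Fatou's lemma and (C.1) give

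$$\liminf r_n\ge\mathbb E(Z-u_o)^2=\kappa(\mu)+\mathbb E\{Z-b(T)\}^2.\tag{C.2}$$

The maximum risk is at least $r_n$, which proves the lower bound. If the maximum risk tends to $\kappa(\mu)$, then $Z=b(T)$ in every subsequential limit. This proves (2).

*Part (3).* Let $Z_n$ be the conditional law of $u_J$ given $(A,\boldsymbol\alpha,J)$. It is tight as a random measure because $u_J$ is tight. For bounded continuous $\phi$ and $H$,

$$\mathbb E\big[\phi(u_J)H(Z_n,N_J(\boldsymbol\alpha))\big]=\mathbb E\Big[H(Z_n,N_J(\boldsymbol\alpha))\int\phi\,dZ_n\Big].$$

In the limit, $Z=\operatorname{Law}(u_o\mid Z,T)$. By (C.1), this law is $\nu_o(T)$.

*The upper bound in (1).* Fix $\eta>0$, and choose a bounded continuous function $b_\eta$ on arrays with $\mathbb E\{b_\eta(T)-b(T)\}^2\le\eta^2$. Call $\boldsymbol\alpha'\in I^n\cap\mathbb Q^n$ a *candidate* if it is feasible and

$$\frac1n\sum_i\{n(\alpha_i'-\alpha_i^L)\}^4\le2C_0.$$

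In a fixed enumeration, let $\tilde{\boldsymbol\alpha}$ be the first candidate at which $\Delta$ is within $1/n$ of its infimum over the candidates. If there is no candidate, let it be a fixed point of $I^n$. Define

$$\delta_i=\tilde\alpha_i+\frac1n\,b_\eta\{N_i(\tilde{\boldsymbol\alpha})\}.\tag{C.3}$$

Consider any sequence of true parameters $\boldsymbol\alpha\in D_n$. Almost surely the $\xi_{ij}$ are positive and distinct, so $\Delta$ is continuous at $\boldsymbol\alpha$. On the event in Lemma A.1, all rational points of $I^n$ sufficiently near $\boldsymbol\alpha$ are candidates. On that event, $\Delta(\tilde{\boldsymbol\alpha})\le\Delta(\boldsymbol\alpha)+1/n$, which tends to zero in probability by (A.3).

With $\mathbf u=n(\tilde{\boldsymbol\alpha}-\boldsymbol\alpha)$, Lemma A.1 and the bound $|u_j|\le n|I|$ give $\sup_n\mathbb Eu_J^4<\infty$. So $(\boldsymbol\alpha,\tilde{\boldsymbol\alpha})$ is admissible. By Proposition C.1, along subsequences $n(\delta_J-\alpha_J)$ converges in distribution to

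$$u_o+b_\eta(T^u)=b(T)+\{b_\eta(T^u)-b(T^u)\}.$$

The fourth moments are bounded, so $\limsup_nR_n(\boldsymbol\delta,\boldsymbol\alpha)\le\{\kappa(\mu)^{1/2}+\eta\}^2$. The sequence $\boldsymbol\alpha\in D_n$ was arbitrary, so the same bound holds for the maximum risk. Letting $\eta\to0$ proves (2.5). ∎

## Appendix D: Proof of Corollary 1

Take $I=[0,1]$ and $D_n=Q_n=[0,n^{-1/2}]^n$. Inequality (C.2) gives the lower bound for the average risk. The prior is exchangeable, so the minimal Bayes risk is the same for every coordinate. This gives the lower bound for $\alpha_1$.

For the upper bound, we make (C.3) equivariant under translations of $\boldsymbol\alpha$. Omit the types from $\Delta$ and $b_\eta$, take the candidates from $\boldsymbol\alpha^L+\mathbb Q^n$, and use $\boldsymbol\alpha^L$ if there is none. The risk is then constant, and we evaluate it at $\boldsymbol\alpha=0$.

The preceding proof applies provided $u_J^2$ is uniformly integrable. With $\mathbf e$ as in Lemma A.1, $u_J-e_J$ is bounded in $L^4$. So is $e_J$ outside the exceptional event $E$ of that lemma. On $E$, Hölder's inequality and $\mathbb E\max\xi_{ij}^3=O(n^5)$ give

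$$\mathbb E(e_J^21_E)\le\big(\mathbb E\max\xi_{ij}^3\big)^{2/3}\,\mathbb P(E)^{1/3}=O(n^{10/3-4})\to0.$$

The Pitman estimator minimizes the squared error risk of each coordinate among equivariant estimators. Indeed, it is obtained from any such estimator with finite risk by subtracting the conditional mean of its error given the maximal invariant (Lehmann and Casella (1998, Chap. 3)). Its risk is constant and equal across coordinates. It therefore attains both limits.

By (C.2), the pair $(n(\hat\alpha_J-\alpha_J),N_J(\boldsymbol\alpha))$ converges to $(b(T),T)$. With the types omitted, the joint law of the errors and the arrays is exchangeable and free of $\boldsymbol\alpha$. Hence, for each fixed $i$,

$$n(\hat\alpha_i-\alpha_i)-b_\eta\{N_i(\boldsymbol\alpha)\}\to0$$

in probability as $n\to\infty$ and then $\eta\to0$. The arrays $N_1,\dots,N_k$ converge to independent copies of $T$, which proves the joint limit.

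It remains to bound $\kappa_*$. Take $\lambda=1$. If $(\xi_k)$ is a Poisson process of rate one on $(0,\infty)$ and the $X_k$ are independent standard logistic variables, then

$$\mathbb P\{\min_k(\xi_k-X_k)>t\}=\exp\Big(-\int_0^\infty\frac{d\xi}{1+e^{\xi-t}}\Big)=\frac1{1+e^t}.$$

So the minimum is again logistic (Aldous (2001)). In the limit of the posterior pair, put $Y_v=u_v+X_v$ at depth $d$, with independent logistic $X_v$. At smaller depths, put $Y_v=\min_w(\xi_{vw}-Y_w)$, with the minimum over the children of $v$. Then

$$Y_v-u_v=\min_w\{s_{vw}-(Y_w-u_w)\},$$

so $Y_o-u_o$ is logistic. The variable $Y_o$ depends only on $\mathcal G_d$ and independent randomization. Thus (B.6) gives $\kappa_d\le\mathbb E(Y_o-u_o)^2=\pi^2/3$ for every $d$.

For the lower bound, let $M_w$ be the smallest weight from $w$ to one of its children. Then $F_w^{(1)}(r)=\exp\{-(M_w-r)_+\}$. Hence $\nu_o^{(2)}$ has density proportional to $\exp\{t-\sum_w(t-\zeta_w)_+\}$, where the points $\zeta_w=\xi_{ow}-M_w$ form a Poisson process with intensity $\omega(t)=\min(1,e^t)$.

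Translating this process by one increases $m(\nu_o^{(2)})$ by one. The chi-squared divergence of the translated process from the original one is

$$\exp\Big[\int\frac{\{\omega(t-1)-\omega(t)\}^2}{\omega(t)}\,dt\Big]-1=\exp\Big(\frac{1+e^{-2}}2\Big)-1<0.765.$$

The Cauchy–Schwarz inequality, as in the Hammersley–Chapman–Robbins bound, gives $\operatorname{Var}\{m(\nu_o^{(2)})\}>1/0.765$. Therefore $\kappa_*\ge\kappa_2>1.3$. ∎
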